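# THE ALGEBRAIC ASSIGNMENT PROBLEM WITHOUT COMMUTATIVITY

Claude

*Autonomous unpublished manuscript*

Suppose that commutativity alone is deleted from the axioms of the algebraic assignment problem, and that algorithms reach the costs only through algebraic operations and comparisons. Then exactly $(n-2)2^{n-1}+1$ comparisons are needed in the worst case. At least $4^{\lfloor n/4\rfloor}-1$ are needed in some group whose order is invariant on both sides. With algebraic operations at unit cost, maximum cut reduces to the problem over every non-commutative structure satisfying the remaining axioms.

## 1. Introduction

Burkard, Hahn and Zimmermann [4] solved the assignment problem in $O(n^4)$ steps over a class of ordered semigroups which covers both the sum and the bottleneck objective. Burkard and Zimmermann [5] and Frieze [8] reduced this to $O(n^3)$.

All three papers assume commutativity. Algebraic methods for path problems can do without it [19], and the assignment objective also makes sense without it: $c_{ij}$ may be the transformation effected by doing job $j$ in position $i$. Some non-commutative problems of this kind have been studied for costs independent of $i$. Kawase, Makino and Seimi [14] find the best order in which to compose non-decreasing affine maps in $O(n\log n)$ time. The corresponding problems for piecewise linear maps [14] and for $2\times2$ matrices [15] are NP-hard.

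This paper determines what becomes of the results of [8] when commutativity is deleted and the other axioms are kept as they are stated there. Algorithms have access to the costs only through the semigroup operation, subtraction and comparison.

(i) The worst-case number of comparisons is exactly $(n-2)2^{n-1}+1$. Thus the dynamic programme of Bellman [2] and Held and Karp [12] cannot be improved by a single comparison. The same number is needed merely to certify an optimum, and bounded-error randomisation saves at most a constant factor (Theorem 1).

(ii) Adding the mirror image of every axiom does not restore a polynomial bound. There is a group, with an order invariant on both sides, in which $4^{\lfloor n/4\rfloor}-1$ comparisons are needed (Theorem 2).

(iii) Maximum cut reduces to the problem over *each* non-commutative structure satisfying the axioms, with operations in the structure counted at unit cost (Theorem 3). So if P $\ne$ NP, the commutative structures are the only tractable ones among those whose arithmetic can be simulated in polynomial time.

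The closest unconditional bounds known to us concern computations which do not branch. Jerrum and Snir [13] showed that a $(\min,+)$ circuit for the ordinary assignment problem needs $n(2^{n-1}-1)$ additions. Their model excludes subtraction and branching, and hence the Hungarian method. Nisan [18] proved exponential bounds for algebraic branching programs computing the non-commutative permanent and determinant. The bounds (i) and (ii) allow subtraction and branching on comparisons, and the comparison counts hold even if all arithmetic is free. Result (iii) is an ordered counterpart of the hardness theorems for non-commutative determinants of Chien et al. [6] and Bläser [3].

## 2. The problem

Since the operation need not commute, we write it as a product. Let $S$ be a set with a product and a relation $\leqslant$ such that, for $a,b,c\in S$,

(1a) $\leqslant$ is a total order;

(1b) the product is associative;

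(1c) there is an identity $e$;

(1d) $b\geqslant e$ implies $a\leqslant ab$;

(1e) $a<b$ implies $ac=b$ for some $c\geqslant e$;

(1f) $ac=bc$ implies $a=b$ or $ac=bc=c$.

Adding commutativity gives the axioms of [8].

For $a<b$ fix one $c$ as in (1e) and call it $a\backslash b$. For $a\geqslant b$ put $a\backslash b=e$. Then
$$a(a\backslash b)=\max(a,b).$$
Forming $a\backslash b$ when $a\leqslant b$ is a *division*; this is the subtraction of [8]. For an arbitrary pair a comparison is needed first.

**Definition** (general linear assignment problem (GLAP)). Let $N=\{1,\dots,n\}$ and let $C=(c_{ij})$ be an $n\times n$ matrix over $S$. The *cost* of a permutation $\varphi$ of $N$ is
$$c_{1\varphi(1)}c_{2\varphi(2)}\cdots c_{n\varphi(n)}.$$
The problem is to find a permutation of least cost. This cost is denoted by MIN.

We shall use the following examples.

(2a) A *left-ordered group* is a group with a total order in which $a<b$ implies $ca<cb$. It satisfies (1).

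(2b) If $a<b$ also implies $ac<bc$, the group is *bi-ordered*. It then satisfies the mirror images of (1d)–(1f) as well.

(2c) Take a finite or countable sequence of left-ordered (bi-ordered) groups. The elements of their direct product with finitely many non-trivial coordinates, compared at the first coordinate where they differ, form a left-ordered (bi-ordered) group. It contains an ordered copy of each factor.

An *algorithm* starts with $e$ and the $c_{ij}$. It may multiply, divide and compare elements which it has obtained, a comparison having three outcomes. It has no other access to $S$, although it may be designed for a particular $S$. In a group we allow it to form $a^{-1}b$ for any $a,b$, and count this as a division.

A *certificate* for a matrix $C$ over a group $S$ is a list of comparisons between words in the entries and their inverses, such that one permutation is optimal for all matrices over $S$ which give the same outcomes as $C$. In a commutative group the dual variables of [8, Theorem 1] give a certificate with $n^2$ comparisons.

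Every non-commutative $S$ satisfying (1) has a non-commutative submonoid $K$ such that, for $x,y,z\in K$,

(3a) $x\geqslant e$;

(3b) $x\backslash y\in K$;

(3c) $xz=yz$ implies $x=y$.

This is proved in the Appendix. Two lemmas are also needed. The second is a form of the sensitivity argument for decision trees [17].

**Lemma 1.** *If $S$ satisfies (1), then $a\leqslant b$ implies $ca\leqslant cb$.*

**Proof.** $cb=ca(a\backslash b)\geqslant ca$ by (1d). ∎

**Lemma 2.** *Let $C$ be a matrix over a group $G$. Let $\leqslant_0,\dots,\leqslant_M$ be left-invariant total orders of $G$ such that*

(4a) *for $r\geqslant1$, no permutation is optimal under both $\leqslant_0$ and $\leqslant_r$;*

(4b) *for any $g,h\in G$, there is at most one $r$ for which $\leqslant_r$ and $\leqslant_0$ order $g,h$ differently.*

*Let $S$ be a left-ordered group containing a copy of each $(G,\leqslant_r)$, and let $C_r$ be the corresponding copy of $C$. Then every certificate for $C_0$ has at least $M$ comparisons. A randomised algorithm for $S$ which errs with probability at most $\varepsilon$ on each matrix makes at least $(1-2\varepsilon)M$ comparisons on $C_0$ in expectation.*

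**Proof.** Say that a comparison of two words *detects* $r$ if its outcomes on $C_0$ and $C_r$ differ. By (4b) it detects at most one $r$. By (4a) a certificate must detect every $r\geqslant 1$.

Now fix the random choices of the algorithm. If no comparison in its run on $C_0$ detects $r$, then its run on $C_r$ is the same, and by (4a) it fails on at least one of the two matrices. Hence each $r\geqslant1$ is detected with probability at least $1-2\varepsilon$. Sum over $r$. ∎

## 3. The lower bounds

Let $D_n=(n-2)2^{n-1}+1$.

**Theorem 1.** (a) *Over any $S$ satisfying (1), GLAP can be solved with $D_n$ comparisons and $n2^{n-1}-n$ multiplications.*

(b) *There is a countable left-ordered group $S$ with, for each $n\geqslant2$, an $n\times n$ matrix $C_0$, all of whose rows are equal, such that:*

- *every certificate for $C_0$ has at least $D_n$ comparisons;*
- *every algorithm for $S$ with error probability at most $\varepsilon$ makes at least $(1-2\varepsilon)D_n$ comparisons on $C_0$ in expectation;*
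- *every correct deterministic algorithm for $S$ makes at least $D_n$ comparisons, and at least $D_n-n$ multiplications and divisions, on $C_0$.*

**Proof.** (a) Put $B(\emptyset)=e$ and
$$B(J)=\min_{j\in J}\ c_{n-|J|+1,\,j}\,B(J-\{j\}),\qquad \emptyset\ne J\subseteq N.$$
By Lemma 1 and induction, $B(J)$ is the least cost of assigning the last $|J|$ rows to the columns in $J$. Recording the minimising indices gives an optimal permutation. There are $\sum_{J\neq\emptyset}(|J|-1)=D_n$ comparisons and $\sum_{|J|\geqslant2}|J|=n2^{n-1}-n$ multiplications.

(b) Let $W$ be the group of pairs $(k,f)$, where $k$ is an integer and $f\in\mathbb Z[X,X^{-1}]$, with
$$(k,f)(l,g)=(k+l,\ X^lf+g).$$
As in the Magnus embedding [16], the second coordinate will record the arcs of a path.

Let $Q$ be the digraph on the subsets of $N$ with an arc from $J$ to $J\cup\{j\}$ for each $j\notin J$. Give this arc the label
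$$j+n\sum_{l\in J}2^l.$$
Different arcs have different labels, and we identify each arc with its label. Permutations $\varphi$ correspond bijectively to paths from $\emptyset$ to $N$, the path adding $\varphi(n),\varphi(n-1),\dots,\varphi(1)$ in turn. Put
$$c_{ij}=(n2^j,\ X^j).$$
The permutation with path $P$ then has cost

(5) $\quad\Big(n\sum_{j\in N}2^j,\ f_P\Big),\qquad\text{where } f_P=\sum_{\alpha\in P}X^\alpha .$

We next build up $Q$ by adding ears. Let $Q_0=P_0$ be any path from $\emptyset$ to $N$. Suppose that $Q_{r-1}\ne Q$ is a union of such paths. Take a path from $\emptyset$ to $N$ which uses an arc outside $Q_{r-1}$. Let $E_r$ be the part of it which begins with the first such arc and stops on first returning to a vertex of $Q_{r-1}$. All arcs and interior vertices of $E_r$ are new. Extend $E_r$ at both ends, within $Q_{r-1}$, to a path $P_r$ from $\emptyset$ to $N$, and put $Q_r=Q_{r-1}\cup P_r$.

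Each ear increases the number of arcs minus the number of vertices by one. This quantity is $-1$ for $Q_0$ and $n2^{n-1}-2^n$ for $Q$. There are therefore exactly $D_n$ ears.

List the arcs of $P_0,E_1,\dots,E_{D_n}$ in that order, and let $\alpha_r$ be the last listed arc of $E_r$. Choose a total order $\prec$ of the integers in which this list is increasing. The *lead* of $f\neq0$ is the $\prec$-greatest exponent occurring in $f$.

Call $f$ *0-positive* if the coefficient at its lead is positive. For $r\geqslant1$ define *$r$-positive* in the same way, except that the coefficient is to be negative when the lead is $\alpha_r$. For each $r$, exactly one of $f,-f$ is $r$-positive, and sums of $r$-positive polynomials are $r$-positive. We thus obtain a total order of $W$ by putting
$$(k,f)<_r(l,g)\quad\text{if }k<l,\text{ or if }k=l\text{ and }g-f\text{ is $r$-positive}.$$
Multiplying both elements on the left by the same element preserves $l-k$, and preserves $g-f$ when $k=l$. So each of these orders is left-invariant.

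The orders $\leqslant_0$ and $\leqslant_r$ disagree on a pair only if $k=l$ and $g-f$ has lead $\alpha_r$. Thus (4b) holds.

Any path $P\neq P_0$ from $\emptyset$ to $N$ has an arc outside $P_0$, and all such arcs come after those of $P_0$. Hence $f_P-f_{P_0}$ is 0-positive, and by (5) $P_0$ is the unique optimum under $\leqslant_0$. On the other hand $f_{P_r}-f_{P_0}$ has lead $\alpha_r$, with coefficient 1. So $P_r$ is cheaper than $P_0$ under $\leqslant_r$. Thus (4a) holds.

Let $S$ be the product (2c) of all the groups $(W,\leqslant_r)$, for all $n$ and $r$. Lemma 2 gives the assertions about certificates and comparisons.

Finally, a correct deterministic algorithm must detect every $r$ in its run on $C_0$. So for each $r$ it obtains two elements whose second coordinates differ by a polynomial with lead $\alpha_r$. Polynomials with distinct leads are linearly independent. The second coordinates of the elements obtained therefore span a space of dimension at least $D_n$. Those of the starting elements span a space of dimension $n$, so at least $D_n-n$ further elements are formed. ∎

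The orders just used are not right-invariant. Requiring invariance on both sides still leaves an exponential bound.

**Theorem 2.** *There is a countable bi-ordered group $S$ with, for each $n\geqslant4$, an $n\times n$ matrix $C_0$ such that the following hold for $M=4^{\lfloor n/4\rfloor}-1$. Every certificate for $C_0$ has at least $M$ comparisons. Every algorithm for $S$ with error probability at most $\varepsilon$ makes at least $(1-2\varepsilon)M$ comparisons on $C_0$ in expectation.*

**Proof.** We move the sign changes into the centre of a group of the type introduced by Hall [11]. Let $H$ consist of the matrices
$$\begin{pmatrix}1&f&h\\0&X^k&g\\0&0&1\end{pmatrix},\qquad k\in\mathbb Z,\quad f,g,h\in\mathbb Z[X,X^{-1}].$$
Give a non-zero polynomial the sign of the coefficient of its highest power of $X$. Call a matrix 0-positive if the first non-zero member of $k,f,g,h$ is positive. For $r\geqslant1$ define $r$-positive in the same way, except that the sign of $h$ is reversed when its highest power is $X^r$.

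The conditions $k=0$, $k=f=0$ and $k=f=g=0$ define a chain of normal subgroups, the last of which is central. The coordinate $k$ is additive on $H$, and on each of these subgroups the next coordinate is additive. Conjugation fixes $k$, and when $k=0$ it multiplies $f$ and $g$ by powers of $X$. Hence the $r$-positive elements are closed under products and conjugation. Putting $x<_ry$ when $x^{-1}y$ is $r$-positive therefore makes $H$ bi-ordered.

Let $t=\operatorname{diag}(1,X,1)$, $a=I+E_{12}$ and $b=I+E_{23}$, where the $E_{ij}$ are matrix units. Then $t^{-v}at^v=I+X^vE_{12}$, and so

(6) $\quad t^{-v}a\cdot t^{v}b\cdot t^{-v}a^{-1}\cdot t^{v}b^{-1}=\zeta_v,\qquad\text{where }\zeta_v=I+X^vE_{13}.$

Let $(x_0,x_1,x_2,x_3)=(b,a,b^{-1},a^{-1})$, and consider the product of these four elements in some order. If $x_0$ and $x_2$ are cyclically adjacent, then so are $x_1$ and $x_3$, and the product is $e$. Otherwise the order is a cyclic shift of $x_0x_1x_2x_3$ or of $x_0x_3x_2x_1$, and the product is $\zeta_0^{-1}$ or $\zeta_0$ respectively. Thus

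(7) the product is least under $\leqslant_0$ precisely for the four cyclic shifts of $x_0x_1x_2x_3$.

Put $m=\lfloor n/4\rfloor$ and $G=\mathbb Z\times H^m\times H$. Order $G$ lexicographically, using $\leqslant_0$ in the $m$ middle factors and $\leqslant_r$ in the last. Call this order $\leqslant_r$ too. Condition (4b) follows at once from the definition of the orders.

Index the first $4m$ rows, and the first $4m$ columns, by the pairs $(p,k)$ with $0\leqslant p\leqslant3$ and $0\leqslant k<m$, in lexicographic order. Number the middle factors $0,\dots,m-1$. The entry in row $(p,k)$ and column $(q,k)$ has first coordinate 0. Its middle coordinate $k$ is $x_q$, and its other middle coordinates are $e$. Its last coordinate is
$$t^{(-1)^{p+1}s4^k}\,w_{pk},\qquad s\in\{0,1,2,3\},\quad s\equiv q-p \pmod 4 .$$
Here $w_{pk}=e$ for $k<m-1$, while $w_{p,m-1}=a,b,a^{-1},b^{-1}$ for $p=0,1,2,3$ respectively. For $i>4m$ let $c_{ii}$ be the identity of $G$. Let every other entry be $(1,e,\dots,e)$.

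A permutation minimises the first coordinate of the cost exactly when it avoids these last entries. By (7), it then minimises the middle coordinates exactly when there are $s_0,\dots,s_{m-1}\in\{0,1,2,3\}$ such that row $(p,k)$ is sent to column $(p+s_k \bmod 4,\ k)$ for all $p,k$. By (6), the last coordinate of its cost is then $\zeta_v$ with $v=\sum_ks_k4^k$. Each $v\in\{0,\dots,M\}$ arises exactly once.

For $v\geqslant1$ we have $\zeta_0^{-1}\zeta_v=I+(X^v-1)E_{13}$. So $v=0$ is the unique optimum under $\leqslant_0$, whereas $\zeta_r<_r\zeta_0$ for $1\leqslant r\leqslant M$. Thus (4a) holds. Combine the groups $(G,\leqslant_r)$, for all $n$ and $r$, by (2c) and apply Lemma 2. ∎

The comparison complexity over bi-ordered groups is therefore $2^{\Theta(n)}$. We have not determined the best base, which lies between $\sqrt2$ and 2.

## 4. The reduction

Now fix an arbitrary non-commutative $S$ satisfying (1), and a submonoid $K$ as in (3). We are given a graph with $\mu$ edges and an integer $\kappa$ with $1\leqslant\kappa\leqslant\mu$. It is NP-complete to decide whether the graph has a cut of at least $\kappa$ edges [9].

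A *program* is a sequence of instructions, the $i$th consisting of a 0–1 variable $\xi_i$ and two elements $c_i(0),c_i(1)$ of $K$. A variable may occur repeatedly. The *value* of the program is $c_1(\xi_1)c_2(\xi_2)\cdots$. A constant factor is treated as an instruction, on any variable, with $c_i(0)=c_i(1)$.

The use of a commutator to multiply two variables is due to Barrington [1], and Gentry [10] encodes programs by cycles in a determinant. Both ideas are used below. The additional difficulties are that $K$ has no inverses other than $e$, need not be left cancellative, and has no infinite cost with which to forbid an entry.

Put $m=2\mu$. Steps 1 and 2 are alternatives. Each produces a program in variables $y_1,z_1,\dots,y_m,z_m$ such that

(8) the value is $F\big(\sum_r y_rz_r\big)$, where $F:\{0,\dots,m\}\to K$ is strictly increasing or strictly decreasing.

*Step 1* (used if $K$ is left cancellative). Fix $a,b\in K$ with $ab\ne ba$. Let the variables $\xi_1,\dots,\xi_{4m}$ be $y_r,z_r,y_r,z_r$ for $r=1,\dots,m$ in turn. Let the symbols $g_1,\dots,g_{4m}$ be $a,b,a^{-1},b^{-1}$ repeated $m$ times.

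Put $h_0:=e$. For $i=1,\dots,4m$ write $h=h_{i-1}$ and $g_i=s^{\pm1}$ with $s\in\{a,b\}$, and put
$$(c_i(0),c_i(1)):=\begin{cases}\big((sh)\backslash h,\ h\backslash(sh)\big)&\text{if }g_i=s,\\ \big(h\backslash(sh),\ (sh)\backslash h\big)&\text{if }g_i=s^{-1},\end{cases}\qquad h_i:=h\,c_i(0).$$

*Step 2* (used otherwise). There are $x,u,v\in K$ with $xu=xv$ and $u<v$. Fix $p=xu$ and $d=u\backslash v$, so that $pd=p$ and $d\neq e$.

Put $U_0:=e$. For $r=1,\dots,2m$ write $U=U_{r-1}$ and put
$$V_r:=pU,\qquad U_r:=UV_r,\qquad(\sigma_r,\delta_r):=\begin{cases}(+1,\ U\backslash(dU))&\text{if }U<dU,\\(-1,\ (dU)\backslash U)&\text{otherwise}.\end{cases}$$
Form the program

(9) $\quad d^{2m}\prod_{r=1}^{2m}V_r^{1-y_r}\,\delta_r^{z_r}\,V_r^{y_r}.$

Choose $m$ indices $r$ for which $\sigma_r$ has a common value $\sigma$. Set $y_r=z_r=0$ for the other indices, and renumber the remaining variables.

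*Step 3.* Find $F(0)$ and $F(1)$ by evaluating the program, and compare them. Introduce a variable $\eta_u$ for each vertex $u$ of the graph. Allot two of the pairs $(y_r,z_r)$ to each edge $uv$, and replace them by
$$(\eta_u,\ 1-\eta_v),\ \ (1-\eta_u,\ \eta_v)\qquad\text{if $F$ is decreasing},$$
$$(\eta_u,\ \eta_v),\ \ (1-\eta_u,\ 1-\eta_v)\qquad\text{if $F$ is increasing}.$$
Complementing a variable simply exchanges the two elements of an instruction. Put $\tau:=F(\kappa-1)$ in the first case and $\tau:=F(\mu-\kappa+1)$ in the second.

*Step 4.* Let the resulting program have $n$ instructions. Let $\pi$ be the permutation of $N$ which sends each instruction to the next one, cyclically, with the same variable. Every variable which occurs does so at least twice, so $\pi$ has no fixed point. Put
$$\tau_0:=\tau,\qquad \tau_i:=\max\big(c_i(0)\backslash\tau_{i-1},\ c_i(1)\backslash\tau_{i-1}\big),\quad i\in N.$$
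Output $\tau$ and the matrix
$$c_{ii}:=c_i(0),\qquad c_{i\pi(i)}:=c_i(1),\qquad c_{ij}:=\tau_{i-1}\quad\text{for }j\ne i,\pi(i).$$

## 5. Validity of the reduction

By (3b), every element formed lies in $K$. We first verify (8).

In Step 1, $K$ is cancellative on both sides, and any two of its elements have a common right multiple, namely the larger of them. By Ore's theorem [7, Section 1.10], a monoid with these two properties embeds in a group. We calculate in that group.

Since
$$sh\,\big((sh)\backslash h\big)=\max(h,sh)=h\,\big(h\backslash(sh)\big),$$
both cases of Step 1 give
$$h_{i-1}c_i(\beta)=g_i^{\beta}h_i,\qquad\beta=0,1.$$
Put $\gamma=aba^{-1}b^{-1}\ne e$ and $q=\sum_ry_rz_r$. By induction on $i$, the value of the program is
$$\Big(\prod_{r=1}^m a^{y_r}b^{z_r}a^{-y_r}b^{-z_r}\Big)h_{4m}=\gamma^{q}h_{4m}.$$
Call this $F(q)$. It lies in $K$ for $0\leqslant q\leqslant m$, because each such $q$ is attained. Also $F(0)\ne F(1)$.

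If $F(0)<F(1)$, then $F(1)=F(0)\delta$ with $\delta>e$. Multiplying on the left by $\gamma^q$ gives $F(q+1)=F(q)\delta$. For $q<m$ this exceeds $F(q)$, by (1d) and cancellation. If $F(1)<F(0)$, the same argument gives $F(q)=F(q+1)\delta>F(q+1)$ with $\delta=F(1)\backslash F(0)$. Thus (8) holds after Step 1.

In Step 2, (3c) gives $dU\ne U$ for every $U\in K$. By Lemma 1 it follows that

(10) for each $U\in K$ the sequence $U,dU,d^2U,\dots$ is strictly monotone.

We have $U_{r-1}\delta_r=dU_{r-1}$ if $\sigma_r=1$, and $dU_{r-1}\delta_r=U_{r-1}$ if $\sigma_r=-1$. In either case

(11) $\quad d^kU_{r-1}\delta_r=d^{k+\sigma_r}U_{r-1}\qquad\text{for }k\geqslant1.$

Using $p=pd$ we obtain
$$V_r\delta_r=p\,dU_{r-1}\delta_r=p\,d^{1+\sigma_r}U_{r-1}=V_r.$$
The $r$th factor of the product in (9) is therefore $\delta_r^{y_rz_r}V_r$. By (11),
$$d^kU_{r-1}\cdot\delta_r^{y_rz_r}V_r=d^{k+\sigma_ry_rz_r}U_r\qquad\text{for }k\geqslant1.$$
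The exponent starts at $2m$ and falls by at most one at each factor, so this identity can be applied $2m$ times. Once the unwanted variables have been set to zero, the value is $d^{2m+\sigma q}U_{2m}$, where again $q=\sum_r y_rz_r$. By (10), (8) holds after Step 2.

After Step 3, $\sum_r y_rz_r$ is the number of edges in the cut defined by $\eta$ if $F$ is decreasing. It is the number of edges outside this cut if $F$ is increasing. Hence

(12) the value of the program is less than $\tau$ if and only if the cut has at least $\kappa$ edges.

Call $\varphi$ *regular* if $\varphi(i)\in\{i,\pi(i)\}$ for all $i$. On each cycle of $\pi$, a regular permutation agrees either with the identity or with $\pi$. So the costs of the regular permutations are exactly the values of the program.

Suppose that $\varphi$ is not regular, and let $i$ be the first row in which the condition fails. By Lemma 1,
$$c_l(\beta)\tau_l\geqslant c_l(\beta)\big(c_l(\beta)\backslash\tau_{l-1}\big)\geqslant\tau_{l-1},\qquad l\in N,\ \beta=0,1.$$
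The product of the entries chosen after row $i$ lies in $K$, and so is at least $e$. By (1d) and repeated use of Lemma 1, the cost of $\varphi$ is at least
$$c_{1\varphi(1)}\cdots c_{i-1,\varphi(i-1)}\,\tau_{i-1}\geqslant\tau_0=\tau .$$
Together with (12), this shows that $\mathrm{MIN}<\tau$ exactly when the required cut exists. The program has $O(\mu)$ instructions, and each step uses $O(\mu)$ operations in $S$. We have proved

**Theorem 3.** *Let $S$ satisfy (1) and be non-commutative. There are two elements of $S$ from which, given a graph with $\mu$ edges and an integer $1\leqslant\kappa\leqslant\mu$, one can construct a matrix of order $O(\mu)$ and an element $\tau$ such that $\mathrm{MIN}<\tau$ if and only if the graph has a cut of at least $\kappa$ edges. The construction uses $O(\mu)$ multiplications, divisions and comparisons in $S$, and polynomially many ordinary steps.*

Operations in $S$ might themselves be computationally powerful, so a conclusion about Turing machines needs an assumption. Say that $S$ has *polynomial arithmetic* if, for any two fixed starting elements, a Turing machine can answer the comparisons in any sequence of $T$ operations in time polynomial in $T$.

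**Corollary.** *Suppose that* P $\neq$ NP, *and that $S$ satisfies (1) and has polynomial arithmetic. Then GLAP over $S$ has a uniform deterministic algorithm with polynomially many steps, algebraic and ordinary, if and only if $S$ is commutative.*

**Proof.** If $S$ is commutative, $O(n^3)$ steps suffice by [8, Theorem 2]. Otherwise, simulating the reduction, the algorithm and a final comparison with $\tau$ would solve maximum cut in polynomial time. ∎

## Appendix

We construct the submonoid $K$ of (3). The argument is a one-sided version of the decomposition used for commutative $S$ in the Appendix of [8].

(A1) *Each $a<e$ is the inverse of an element $c\geqslant e$.* By (1e), $ac=e$ for some $c\geqslant e$. Then $(cca)c=cc$, so (1f) gives $cca=c$ or $cc=c$. Multiplying on the left by $a$ gives $ca=e$ or $c=e$. The latter would force $a=e$.

An inverse commutes with everything with which the original element commutes. As $S$ is non-commutative, it follows that there are $a,b\geqslant e$ with $ab\ne ba$. The elements $\geqslant e$ form a submonoid by (1d), and from now on all elements are taken from it. Write $x\lhd c$ if $xc=c$.

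(A2) *$x\lhd c$ implies $cx=c$.* Since $(cx)c=cc$, (1f) gives $cx=c$ or $cc=c$. In the second case $c\leqslant cx\leqslant cxc=cc=c$.

(A3) *If $x\lhd c$, then every $y$ satisfies $x\lhd y$ or $y\lhd c$.* If $y\geqslant c$, write $y=cz$. Then $xy=xcz=y$. If $y<c$, write $c=yz$. Then $(xy)z=yz$, so (1f) gives $xy=y$ or $yz=z$. In the latter case $z=c$ and $yc=c$.

(A4) *$y\leqslant x$ and $x\lhd c$ imply $y\lhd c$.* By (A3) we may suppose that $x\lhd y$. Then $x\leqslant xy=y$, so $x=y$.

Let $K^*$ be the set of $x$ for which neither $x\lhd a$ nor $a\lhd x$, and put $K=K^*\cup\{e\}$. By (A2), $b\in K^*$. Also $a\in K^*$, since $a\lhd a$ would give $a\lhd b$ or $b\lhd a$ by (A3).

(A5) *$x\lhd y$ is impossible for $x,y\in K^*$.* By (A3) it would give $x\lhd a$ or $a\lhd y$.

(A6) *$x,y\in K^*$ implies $xy\in K^*$.* If $xy\lhd a$, then $x\lhd a$ by (A4), which is excluded. If $a\lhd xy$, then $(ax)y=xy$, and (1f) gives $a\lhd x$ or $x\lhd y$. Both are excluded.

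So $K$ is a non-commutative submonoid. It remains to check (3).

(3a) This holds by construction.

(3b) We may suppose that $x,y\in K^*$ and $x<y$. Put $z=x\backslash y$. If $z\lhd a$, then $z\lhd x$ by (A3), and (A2) gives $y=xz=x$, a contradiction. If $a\lhd z$, then $x\lhd z$ by (A3), so $y=z$ and $a\lhd y$, again a contradiction. Thus $z\in K^*$.

(3c) Suppose that $xz=yz$ with $x\ne y$. Then $z\neq e$, and (1f) gives $x\lhd z$ and $y\lhd z$. At least one of $x,y$ lies in $K^*$, contradicting (A5).
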